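# Product Laws for Detecting and Estimating a Subnetwork-to-Subnetwork Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-graph methods for eQTL mapping search for a subnetwork of genetic variants that drives a subnetwork of genes. We determine what the two graphs can achieve together, for a single (rank-one) association of known strength in Gaussian noise of known variance. The graphs, the families of subnetworks and the design matrix are arbitrary. We give explicit rules, one for detection and one for estimation, that combine the minimax curves of the two one-graph problems. The combined values are always attainable, up to errors that vanish uniformly in the dimensions as the significance level tends to zero (detection) or the strength grows (estimation). They are optimal, constants included, when each side has a transitive symmetry. Without symmetry they become optimal once each family is split, separately from the other, into subfamilies. For a given accuracy, boundedly many subfamilies suffice for estimation. Polynomially many suffice for detection, at levels polynomially small in the numbers of subjects and traits. The results are information-theoretic.

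## 1 Introduction

An expression quantitative trait loci (eQTL) study measures many genetic variants and many expression traits on few subjects. Testing each variant against each gene ignores joint effects and pays heavily for multiplicity. Kim and Xing [2] therefore guided a multi-task Lasso by a graph on the traits. Chen et al. [1] added a graph on the variants and named the target a *subnetwork-to-subnetwork* association. Their simulations favor two graphs over one, but their theory fixes the numbers of variants and traits. It does not say how weak an association can be found with two graphs in high dimensions, or how accurately.

Problems with structure on one side have a substantial minimax theory [3, 4, 5]. Two-sided problems have mostly been treated one family at a time, the leading case being a submatrix with unconstrained rows and columns [6, 7, 8]. For an arbitrary set of signals, Zheng and Wang [10], answering a question in [9], found the detection radius up to a constant factor. Their answer is an optimization over all priors on the set, and it does not separate the two sides.

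Exact constants are known in the Bayesian spiked matrix model, where the prior is given [11, 12, 13, 14]. Reeves [13] bounds the error of the replica formula through the variance of the free energy. Chen, Mourrat and Xia [14] assume that the free energy concentrates and that its one-sided version has a $C^1$ limit. A minimax theorem cannot assume such properties. A least favorable prior may couple the two subnetworks and mix subnetworks of very different kinds.

This paper reduces the two-graph minimax problem to the two one-graph problems. Say that a one-graph problem admits *efficiency* $q$ at *cost* $h$ if, for every $r$, strength $2(r+h)/q$ suffices for detection at level $e^{-r}$. We prove that efficiencies multiply and costs add:
$$(q_1,h_1),\ (q_2,h_2)\ \longmapsto\ (q_1q_2,\ h_1+h_2).$$
At level $e^{-s}$ this guarantee holds for all families, with relative error $O(s^{-1/3})$ and no dependence on dimension. For families with a transitive symmetry, no test does better. General families can be split into pieces on which the rule gives the exact threshold, provided that $s$ is large compared with the logarithm of the size of the data matrix. A second rule does the same for the minimax estimation risk, with no restriction on the dimensions.

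The variational formula behind both rules is the Hopf formula of the Bayesian theory. We take from [14, 15] the device of adding one-sided observations and the use of convexity. Our new step is a *linear* differential inequality, exact for every prior, satisfied by fractional moments of the likelihood ratio. It replaces all concentration assumptions. Fractional moments have been used for spin glasses [21], and reverse hypercontractivity has been used for testing in [10, 16].

Section 2 sets up the model and Section 3 defines the rules. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the appendix.

## 2 Model

As in [1], $K$ traits and $J$ variants are recorded for $n$ subjects, and
$$Y=XB+E,$$
where $X$ is a fixed $n\times J$ matrix and $E$ has independent $N(0,\sigma^2)$ entries with $\sigma$ known. One association is a matrix $B=\beta\zeta^T$. The vector $\beta$ ranges over a family determined by the feature graph, and $\zeta$ over one determined by the label graph. Examples are signed indicators of connected subgraphs, and vectors with a small fusion penalty relative to their norm.

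Let $U$ and $V$ be the closures of the sets of vectors $X\beta/|X\beta|$ and $\zeta/|\zeta|$. Here $|\cdot|$ is the Euclidean or Frobenius norm. With *strength* $t=|XB|^2/\sigma^2$,
$$Y/\sigma=\sqrt t\,uv^T+Z,\qquad u\in U\subset\mathbb R^n,\quad v\in V\subset\mathbb R^K, \tag{1}$$
where $Z$ is standard Gaussian. No condition is placed on $X$, and $J$ may exceed $n$.

A *class* is a nonempty compact set of unit vectors. Thus $U$, $V$ and $U\otimes V=\{uv^T:u\in U,v\in V\}$ are classes. A class is *homogeneous* if a group of orthogonal maps acts transitively on it.

For a class $\Theta$, suppose that we observe $y=\sqrt a\,\theta+z$, with $\theta\in\Theta$, standard Gaussian $z$, and known $a$. The null hypothesis is $y=z$. Define the *threshold* and the *accuracy* by
$$\tau_\Theta(s)=\inf\{a\ge0:\text{ some randomized test has level }e^{-s}\text{ and power}\ge\tfrac12\text{ at every }\theta\in\Theta\},$$
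$$\rho_\Theta(a)=1-\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E|\hat\theta-\theta|^2 .$$
An observation of strength $a+a'$ is equivalent to two independent observations of strengths $a$ and $a'$. Hence extra strength never hurts, and $\rho_\Theta$ is nondecreasing with values in $[0,1]$.

The curves $\tau_U,\rho_U$ describe regression of one trait on the variants. The curves $\tau_V,\rho_V$ describe a signal on the label graph alone. We want $\tau_{U\otimes V}$ and $\rho_{U\otimes V}$, which describe (1).

## 3 Composition Rules

Call a pair $(q,h)$, with $q>0$ and $h\ge0$, *admissible* for $U$ if $\tau_U(r)\le2(r+h)/q$ for all $r\ge0$. The detection rule is
$$(\tau_U\star\tau_V)(s)=\inf\frac{2(s+h_1+h_2)}{q_1q_2}, \tag{2}$$
where $(q_1,h_1)$ is admissible for $U$ and $(q_2,h_2)$ for $V$.

A Bonferroni scan over $e^h$ directions, one of which has correlation at least $\sqrt q$ with the signal, gives an admissible pair. For such pairs the rule is evident, since one can scan the products of the two lists. But admissible pairs need not come from lists. On the full sphere in $\mathbb R^n$, the chi-square test attains a small efficiency $q$ at a cost of about $nq^2/4$, whereas a list costs at least $nq/2$.

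For a function $f$ on $\mathbb R_+^2$, define its Hopf transform
$$Hf(t)=\sup_{q\in\mathbb R_+^2}\ \inf_{x\in\mathbb R_+^2}\Big\{f(x)-\frac{q\cdot x}2+\frac{t\,q_1q_2}2\Big\}.$$
It is convex in $t$. Write $(f_1\oplus f_2)(x)=f_1(x_1)+f_2(x_2)$ and $\Phi_U(a)=\frac12\int_0^a\rho_U$. The estimation rule is
$$(\rho_U\diamond\rho_V)(t)=2\,\frac{d}{dt}H[\Phi_U\oplus\Phi_V](t), \tag{3}$$
with the derivative taken from the right. It equals $q_1q_2$ for a maximizing $q$. A maximizer with positive entries solves $q_1=\rho_U(tq_2)$ and $q_2=\rho_V(tq_1)$. So each side behaves like its one-graph problem, with the strength reduced by the accuracy of the other side.

## 4 Asymptotic Properties

Below, $C$ denotes an absolute constant.

**Theorem 4.1 (detection).** *Let $U\subset\mathbb R^n$ and $V\subset\mathbb R^K$ be classes, and let $s\ge1$.*

*(a) We have $\tau_{U\otimes V}(s)\le(1+Cs^{-1/3})\,(\tau_U\star\tau_V)(s)$.*

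*(b) If $U$ and $V$ are homogeneous, then also $(\tau_U\star\tau_V)(s)\le(1+Cs^{-1/3})\,\tau_{U\otimes V}(s)$.*

*(c) Let $0<\varepsilon\le1/4$. The class $U$ is a union of at most $(n/\varepsilon)^{C/\varepsilon}$ classes $U_i$, depending only on $U$ and $\varepsilon$. Likewise $V$ is a union of at most $(K/\varepsilon)^{C/\varepsilon}$ classes $V_j$. These covers can be chosen so that, whenever $s\ge C(\varepsilon^{-3}+\varepsilon^{-2}\log(nK))$,*
$$\frac1{1+C\varepsilon}\le\frac{\tau_{U\otimes V}(s)}{\max_{i,j}(\tau_{U_i}\star\tau_{V_j})(s)}\le1+C\varepsilon .$$

**Corollary 4.2.** *Along any sequence of homogeneous classes, $\tau_{U\otimes V}(s)\sim(\tau_U\star\tau_V)(s)$ if $s\to\infty$. Along any sequence of classes with $s/\log(2nK)\to\infty$, there are covers by $e^{o(s)}$ classes such that $\tau_{U\otimes V}(s)\sim\max_{i,j}(\tau_{U_i}\star\tau_{V_j})(s)$.*

For estimation, even the size of the covers is free of the dimension.

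**Theorem 4.3 (estimation).** *For each $\varepsilon\in(0,1)$ there are $t_0$ and $N_0$, depending only on $\varepsilon$, such that the following hold for all classes $U,V$ and all $t\ge t_0$. Put $t_\pm=(1\pm\varepsilon)t$.*

*(a) We have $\rho_{U\otimes V}(t)\ge(\rho_U\diamond\rho_V)(t_-)-\varepsilon$.*

*(b) If $U$ and $V$ are homogeneous, then also $\rho_{U\otimes V}(t)\le(\rho_U\diamond\rho_V)(t_+)+\varepsilon$.*

*(c) The class $U$ is a union of at most $N_0$ classes $U_i$, depending only on $U$, $\varepsilon$ and $t$, and likewise for $V$, such that*
$$\min_{i,j}(\rho_{U_i}\diamond\rho_{V_j})(t_-)-\varepsilon\ \le\ \rho_{U\otimes V}(t)\ \le\ \min_{i,j}(\rho_{U_i}\diamond\rho_{V_j})(t_+)+\varepsilon .$$

Each impossibility bound above is proved with a prior under which $u$ and $v$ are independent. Within the stated errors and ranges, coupling the two subnetworks therefore cannot make the problem harder.

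Both theorems rest on one pair of inequalities. Let $\pi$ be a prior on pairs of unit vectors. Observe
$$\sqrt t\,uv^T+Z,\qquad\sqrt{x_1}\,u+z_1,\qquad\sqrt{x_2}\,v+z_2,$$
with independent standard Gaussian noises. Let $L$ be the likelihood ratio of this mixture against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. The Rényi divergence of order $1+\delta$ is
$$F^\pi_\delta(t,x)=\delta^{-1}\log\mathbb E_0L^{1+\delta}.$$
It is nonnegative and nondecreasing in $\delta$. Its limit $F_0^\pi$ is the Kullback–Leibler divergence.

**Theorem 4.4.** *For every such prior, every $t\ge0$ and every $0<\eta\le1/2$,*
$$F^\pi_{-\eta}(t,0)\ge H[F^\pi_{-\eta}(0,\cdot)](t)-\frac2{\eta^2},\qquad F^\pi_{\eta}(t,0)\le H[F^\pi_{\eta}(0,\cdot)](t)+\frac2{\eta^2}.$$

For a prior $\pi$ on a single class observed at strength $a$, we write $L_{\pi,a}$ and $D^\pi_\delta(a)$ for the likelihood ratio and the divergence.

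## 5 Examples

Rule (2) is stable under approximation. If $\tau(r)\le(1+\varepsilon)\tilde\tau(r)$ for $r\ge r_0$, then a pair $(q,h)$ admissible for $\tilde\tau$ yields the pair $(q/(1+\varepsilon),h+r_0)$ for $\tau$. As $s\to\infty$, we may thus replace the one-graph curves by asymptotically equivalent ones.

### 5.1 A Gene Hierarchy

Let the label graph be a rooted tree in which vertices of equal depth have equally many children. Let $V$ consist of the normalized indicators of root-to-leaf paths. Let $N_j$ be the number of vertices at depth $j$, and $w_j$ the fraction of a path's vertices at depth at most $j$. Scanning initial segments shows that $(w_j,\log N_j)$ is admissible.

Conversely, take the uniform prior and group the paths by the depth $j$ of their last vertex on the true path. Subadditivity of $x\mapsto x^\eta$ and Jensen's inequality give
$$e^{\eta D_\eta(a)}\le\sum_jN_j^{-\eta}e^{\eta(1+\eta)aw_j/2},$$
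summed over nonempty groups. Along these groups $N_j$ at least doubles. So $D_\eta(a)\le\max_j\{(1+\eta)aw_j/2-(1-\eta)\log N_j\}+O_\eta(1)$.

Lemma A.1(ii) below now gives $\tau_V(r)\sim\min_j2(r+\log N_j)/w_j$ as $r\to\infty$. Apply Corollary 4.2 to $V$ and to a one-point class. For every homogeneous $U$, as $s\to\infty$,
$$\tau_{U\otimes V}(s)\sim\min_j\frac{\tau_U(s+\log N_j)}{w_j}.$$
It is asymptotically optimal to average the traits along segments of one well-chosen depth, run the best single-trait test, and apply a Bonferroni correction.

### 5.2 No Feature Graph

If $X$ has rank $n$ and $\beta$ is unrestricted, then $U$ is the sphere and the chi-square test is optimal for $U$. Standard chi-square tail estimates give $\tau_U(r)\sim\psi_n^{-1}(r)$ as $r\to\infty$, where $\psi_n(a)=\frac12\{a-n\log(1+a/n)\}$. For every homogeneous $V$, as $s\to\infty$,
$$\tau_{U\otimes V}(s)\sim\inf_{(q,h)\text{ admissible for }V}\frac{\psi_n^{-1}(s+h)}q .$$
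If $V$ is also a sphere and $s=o(\min(n,K))$, this reduces to the familiar singular value threshold $\sqrt{nK}$.

### 5.3 The Covers Are Needed

Let $1\le s\le k\le K$ and $w=\sqrt{s/k}$, and take $n$ very large. Let $V$ be the sphere, so that $\tau_V(r)\asymp\sqrt{Kr}+r$ for $r\ge1$. Let $U'$ consist of $\lceil e^k\rceil$ orthonormal vectors, and $U''$ of all unit vectors with first coordinate $\sqrt w$. Put $U=U'\cup U''$.

The pairs $(1,k+1)$ and $(w,0)$ are admissible for $U'$ and $U''$. Theorem 4.1(a) and a union bound give $\tau_{U\otimes V}(s)\lesssim\sqrt{Kk}$.

Second moment bounds give $\tau_{U'}(1)\gtrsim k$ and $\tau_{U''}(r)\gtrsim\min(r/w,\sqrt{nr})$ for $r\ge1$. So a pair admissible for $U$ has $h+1\gtrsim qk$, and either $q\lesssim w$ or $h+1\gtrsim q^2n$. It follows that $(\tau_U\star\tau_V)(s)\gtrsim\sqrt{Kk/w}$. Without splitting, the rule can be too large by the unbounded factor $(k/s)^{1/4}$.

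## 6 Conclusions

For one association in Gaussian noise, the statistical value of two graphs is determined by one-graph quantities, in the ranges stated in Section 4. A one-graph guarantee that holds across levels or strengths becomes a two-graph guarantee with no loss in the leading constant. We have not treated sums of several associations or an unknown noise level. Our tests and estimators come from minimax arguments. We make no claim about their running time, or about whether the Lasso of [1] attains these limits.

## Appendix: proofs

### Proof of Theorem 4.4

For $t=0$ both transforms vanish, so let $t>0$.

*Step 1: a linear inequality.* Put $x_0=t$, $\theta_0=uv^T$, $\theta_1=u$ and $\theta_2=v$, and write $\partial_i=\partial/\partial x_i$. Rescale the observations to $y_i=x_i\theta_i+\sqrt{x_i}\,z_i$. Then
$$L=\int\exp\sum_{i=0}^2\big(\langle y_i,\theta_i\rangle-x_i/2\big)\,d\pi .$$
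Let $m_i$ and $M_{ij}$ be the posterior means of $\theta_i$ and $\theta_i\theta_j^T$, viewing $\theta_0$ as a vector. Thus $\nabla_{y_i}L=Lm_i$ and $\nabla_{y_i}\nabla_{y_j}^TL=LM_{ij}$.

The operator $\mathcal A_i=\partial_i+\frac12\Delta_{y_i}$ annihilates $L$ and its $y$-derivatives, and $\partial_i\mathbb E_0f=\mathbb E_0\mathcal A_if$. All functions involved grow at most exponentially in $y$, which justifies the differentiation.

Let $\delta=\pm\eta$, $W=\mathbb E_0L^{1+\delta}$ and $c_\delta=\delta(1+\delta)/2$. Applying $\mathcal A_i$ to $L^{1+\delta}$, and then $\mathcal A_j$ to $L^{\delta-1}|\nabla_{y_i}L|^2$, gives
$$\partial_iW=c_\delta\,\mathbb E_0\big[L^{1+\delta}|m_i|^2\big],\qquad\partial_i\partial_jW=c_\delta\,\mathbb E_0\big[L^{1+\delta}Q_{ij}\big], \tag{4}$$
where
$$Q_{ij}=|M_{ij}|^2-2(1-\delta)\langle M_{ij},m_im_j^T\rangle+\tfrac12(1-\delta)(2-\delta)|m_i|^2|m_j|^2 .$$
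These derivatives are continuous up to the boundary of $\mathbb R_+^3$. In particular,
$$0\le\partial_iF_\delta\le(1+\delta)/2. \tag{5}$$

The rank-one structure enters through the identity $M_{12}=m_0$. Completing the square,
$$Q_{12}=\frac{(1-\delta)(2-\delta)}2\Big|m_1m_2^T-\frac{2m_0}{2-\delta}\Big|^2+\frac\delta{2-\delta}|m_0|^2 .$$
Since $c_\delta/\delta>0$, it follows for both signs of $\delta$ that
$$\frac{\partial_0W}{2-\delta}\le\frac{\partial_1\partial_2W}{\delta}. \tag{6}$$

*Step 2: the lower bound.* Take $\delta=-\eta$. Suppose that $F_{-\eta}(0,x)\ge q\cdot x/2-h$ for all $x\in\mathbb R_+^2$, which forces $h\ge0$. We must show that $F_{-\eta}(t,0)\ge tq_1q_2/2-h-2/\eta^2$. This is trivial if $q_1q_2=0$.

Otherwise put $c=(2+\eta)/\eta$, $\lambda_i=\eta q_i/2$, $T_*=c\lambda_1\lambda_2t$, and
$$w(T,x)=e^{-\eta h}\,W\Big(\frac T{c\lambda_1\lambda_2},\frac{x_1}{\lambda_1},\frac{x_2}{\lambda_2}\Big).$$
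By (4) and (6),
$$\partial_Tw\le0,\qquad\partial_Tw+\partial_1\partial_2w\le0,\qquad w(0,x)\le e^{-x_1-x_2}.$$

The middle inequality is not parabolic, so we regularize before applying a maximum principle. The device is a soft form of inf-convolution [22]. For $x\in\mathbb R^2$ put
$$\bar w(T,x)=\mathbb E\,w\big(T,(x+\xi)_+\big),\qquad\xi\sim N\big(0,\tfrac c2I_2\big).$$
Then $\partial_1\partial_2\bar w$ is the expectation of $\partial_1\partial_2w$ over the event that both coordinates of $x+\xi$ are positive. Since $\partial_Tw\le0$ everywhere, we still have $\partial_T\bar w+\partial_1\partial_2\bar w\le0$. Hence $g=\log\bar w$ satisfies
$$\partial_Tg+\partial_1g\,\partial_2g+\partial_1\partial_2g\le0,\qquad g(T,x)\le\frac c2-x_1-x_2,\qquad\nabla_x^2g\succeq-\frac2cI. \tag{7}$$
The last property holds because $e^{|x|^2/c}\bar w$ is the Laplace transform of a positive function, and so is log-convex.

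Fix $0<\gamma<1-1/c$. For small $\epsilon>0$, maximize
$$g(T,x)+x_1+x_2+\gamma T-\epsilon|x|^2/2$$
over $[0,T_*]\times\mathbb R^2$. By (7) a maximizer exists. Comparison with the point $(0,0)$ shows that $\epsilon|x|^2$ stays bounded there, so $\epsilon x\to0$ as $\epsilon\to0$.

Suppose that the maximizer has $T>0$. At that point,
$$\partial_Tg\ge-\gamma,\qquad\partial_ig=-1+\epsilon x_i\ \ (i=1,2),\qquad-\tfrac2cI\preceq\nabla_x^2g\preceq\epsilon I .$$
The last relation gives $|\partial_1\partial_2g|\le1/c+\epsilon/2$. Then (7) yields
$$\gamma\ge(1-\epsilon x_1)(1-\epsilon x_2)-1/c-\epsilon/2,$$
which is false for small $\epsilon$.

So the maximum is attained at $T=0$, where it is at most $c/2$. Letting $\gamma\uparrow1-1/c$,
$$g(T_*,0)\le c/2-(c-1)\lambda_1\lambda_2t=c/2-\eta tq_1q_2/2 .$$
Both coordinates of $\xi$ are negative with probability $1/4$, so $w(T_*,0)\le4\bar w(T_*,0)$. Finally, $(c/2+\log4)/\eta\le2/\eta^2$. This proves the first inequality.

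*Step 3: convexity.* Take $\delta=\eta$. We show that $F_\eta$ is convex on $\mathbb R_+^3$. Stack the $m_i$ into a vector $m$ and the $M_{ij}$ into a matrix $M\succeq mm^T$. Put $R=M-(1-\eta)mm^T\succeq\eta mm^T$. Then
$$Q_{ij}=|R_{ij}|^2+\tfrac12\eta(1-\eta)|m_i|^2|m_j|^2 .$$

Given real $d_0,d_1,d_2$, let $\Lambda$ be block diagonal with blocks $d_iI$. We can write $\sqrt\eta\,m=R^{1/2}e$ with $|e|\le1$. Therefore
$$\sum_{i,j}d_id_j|R_{ij}|^2=|R^{1/2}\Lambda R^{1/2}|^2\ge\eta^2(m^T\Lambda m)^2,$$
and $\sum d_id_jQ_{ij}\ge c_\eta(m^T\Lambda m)^2$. By (4) and the Cauchy–Schwarz inequality,
$$W\sum_{i,j}d_id_j\,\partial_i\partial_jW\ge\Big(\sum_id_i\,\partial_iW\Big)^2 .$$
Thus $\log W$ is convex.

*Step 4: the upper bound.* Write $F=F_\eta$. The function $b\mapsto\partial_1F(t,(0,b))$ is nonnegative and bounded. So there is a smallest $b\ge0$ at which its derivative is at most $1/(\eta t)$. Let $p_i=\partial_iF(t,(0,b))$. Minimality gives $b\le\eta tp_1$. At this point (6) gives
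$$tp_0\le(2-\eta)\,t\,\big(p_1p_2+\eta^{-1}\partial_1\partial_2F\big)\le(2-\eta)tp_1p_2+2/\eta^2 .$$
By monotonicity and convexity, for every $x\in\mathbb R_+^2$,
$$\begin{aligned}F(t,0)\le F(t,(0,b))&\le F(0,x)+tp_0-p_1x_1-p_2x_2+p_2b\\&\le F(0,x)-p_1x_1-p_2x_2+2tp_1p_2+2/\eta^2 .\end{aligned}$$
Taking $q=(2p_1,2p_2)$ completes the proof. □

### Tests and divergences

Fix $0<\eta\le1/2$ and put $\kappa=(1-\eta)^{-2}\le1+6\eta$. For a class $\Theta$ and a set $\Gamma$ of pairs of unit vectors, define
$$\Psi_\Theta(a)=\inf_{\pi\text{ on }\Theta}D^\pi_{-\eta}(a),\qquad\Psi_\Gamma(x)=\inf_{\pi\text{ on }\Gamma}F^\pi_{-\eta}(0,x).$$
By (5), these functions and the divergences themselves are nondecreasing and 1-Lipschitz in each variable. We write $\mathbb E_\mu$ for expectation under $N(\mu,I)$.

The next lemma collects known techniques. Part (i) follows the approach of [10, 16], and part (iv) is Le Cam's tensorization argument [20].

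**Lemma A.1.**

*(i) Let $f\ge0$ and $\mathbb E_0f\le1$. Suppose that $\mathbb E_\mu f^\eta\ge e^{\eta\ell}$ for all $\mu$ in a bounded set. Then every mixture of the laws $N(\sqrt\kappa\mu,I)$ over this set has Rényi divergence of order $1-\eta$ from $N(0,I)$ at least $\ell$. In particular, $\eta^{-1}\log\mathbb E_\mu f^\eta\le|\mu|^2$ for every $\mu$.*

*(ii) $\Psi_\Theta(\kappa\tau_\Theta(r))\ge r-1/\eta$ for all $r\ge0$.*

*(iii) If $\Psi_\Theta(a)\ge r+1/\eta$, then $\tau_\Theta(r)\le a$.*

*(iv) $\Psi_\Gamma(x+x')\ge\Psi_\Gamma(x)+\Psi_\Gamma(x')$. In particular, $\Psi_{U\times V}\ge\Psi_U\oplus\Psi_V$.*

*Proof.* (i) Let $T_\varrho f(y)=\mathbb Ef(\varrho y+\sqrt{1-\varrho^2}\,z)$. Borell's inequality [17] states that $\|T_\varrho f\|_{p'}\ge\|f\|_p$ under the standard Gaussian law, if $f\ge0$, $p'\le p<1$ and $0\le\varrho\le\sqrt{(1-p)/(1-p')}$.

Take $p=\eta$, $p'=-\eta/(1-\eta)$ and $\varrho=1-\eta$, and apply it to $f(\mu+\cdot)$. With $g=T_\varrho f$, we obtain $\mathbb E_{\sqrt\kappa\mu}\,g^{p'}\le e^{p'\ell}$. Also $\mathbb E_0g\le1$. For the likelihood ratio $L$ of the mixture, Hölder's inequality gives
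$$\mathbb E_0L^{1-\eta}\le(\mathbb E_0Lg^{p'})^{1-\eta}(\mathbb E_0g)^\eta\le e^{-\eta\ell}.$$
For a single $\mu$ the divergence is $(1-\eta)\kappa|\mu|^2/2\le|\mu|^2$.

(ii) For $a>\tau_\Theta(r)$, take a test $\phi$ as in the definition of $\tau_\Theta$. Apply (i) to $f=e^r\phi$, using $\phi^\eta\ge\phi$. Then let $a\downarrow\tau_\Theta(r)$.

(iii) For each prior, the test $L_{\pi,a}\ge e^r$ has level $e^{-r}$. By Markov's inequality its average miss probability is at most $e^{\eta r}\mathbb E_0L_{\pi,a}^{1-\eta}\le e^{-1}$. Tests of a given level form a convex weak*-compact set, so the minimax theorem gives one test for all $\theta$.

(iv) Split the data into independent parts of strengths $x$ and $x'$. The likelihood ratio is that of the first part times that of the second part under the posterior. The posterior is again a prior on $\Gamma$. Integrate out the second part first. □

If $U$ is homogeneous with invariant prior $\pi$, then $\mathbb E_{\sqrt au}L_{\pi,a}^\eta=\mathbb E_0L_{\pi,a}^{1+\eta}$ for every $u\in U$. Part (i) gives
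$$D^\pi_\eta(a)\le\Psi_U(\kappa a). \tag{8}$$

### Proof of Theorem 4.1

*Step 1: attainability.* If $(q,h)$ is admissible for $U$, Lemma A.1(ii) gives $\Psi_U(a)\ge qa/(2\kappa)-h-1/\eta$ for all $a\ge0$. The same holds for $V$. Every prior on $U\otimes V$ is the image of a prior on $U\times V$. So Lemma A.1(iv) and Theorem 4.4 give
$$\Psi_{U\otimes V}(t)\ge\frac{tq_1q_2}{2\kappa^2}-h_1-h_2-\frac2\eta-\frac2{\eta^2}.$$
By Lemma A.1(iii),
$$\tau_{U\otimes V}(s)\le\kappa^2\,(\tau_U\star\tau_V)(s+4/\eta^2). \tag{9}$$

*Step 2: impossibility.* Fix $A\ge1$ and $\Delta\ge0$. Say that a prior $\pi$ on $U$ *matches* a class $U'\subset U$ if
$$D^\pi_\eta(a)\le A\,\Psi_{U'}(Aa)+\Delta\quad\text{for all }a\ge0. \tag{10}$$
Suppose that $\pi_1$ matches $U'\subset U$, that $\pi_2$ matches $V'\subset V$, and that $s'=s-4/\eta^2-2\Delta>0$. We claim that
$$\tau_{U\otimes V}(s)\ge A^{-4}(\tau_{U'}\star\tau_{V'})(s'). \tag{11}$$

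Given $q_i\ge0$, let $h_i=\sup_{a\ge0}\{q_ia/2-D^{\pi_i}_\eta(a)\}\ge0$. If $q_i>0$ and $h_i<\infty$, then (10) and Lemma A.1(iii) show that $(q_i/A^2,\ h_i+\Delta+1/\eta)$ is admissible for $U'$ or $V'$, respectively.

Let $t$ be smaller than the right side of (11). By (2), for all $q_1,q_2\ge0$,
$$tq_1q_2/2-h_1-h_2\le s'+2\Delta+2/\eta .$$
For $\pi=\pi_1\otimes\pi_2$ we have $F^\pi_\eta(0,\cdot)=D^{\pi_1}_\eta\oplus D^{\pi_2}_\eta$. Theorem 4.4 then gives $F^\pi_\eta(t,0)\le s-2(1-\eta)/\eta^2$. By Hölder's inequality, a test of level $e^{-s}$ has average power at most
$$\exp\Big\{\frac\eta{1+\eta}\big(F^\pi_\eta(t,0)-s\big)\Big\}\le e^{-4/3}<\frac12 .$$
This proves (11).

*Step 3: parts (a) and (b).* The function (2) is nondecreasing in $s$, and its ratio to $s$ is nonincreasing. For $s\ge512$ take $\eta=s^{-1/3}$. Then (9) gives (a). By (8), the invariant prior matches a homogeneous class with $A=\kappa$ and $\Delta=0$, so (11) gives (b).

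For $1\le s<512$ only a constant factor is claimed. It follows from the case $s=512$ and the bound $\tau_\Theta(512)\le C\tau_\Theta(1)$. To obtain this bound, repeat a test of level $e^{-1}$ and power $1/2$ on a fixed large number of independent observations, and threshold the number of rejections.

*Step 4: the covers.* Take $\eta=\varepsilon$. Let $a_j=(1+\eta)^j$ for $0\le j\le m$, where $m$ is minimal with $a_m\ge n/\eta^2$. Let $\mathcal P$ be the set of nondecreasing maps $g:\{0,\dots,m\}\to\{a_0,\dots,a_m\}$. Its size is $N\le4^m\le(n/\eta)^{C/\eta}$.

For $g\in\mathcal P$, let $\pi_g$ minimize $\sum_je^{-\eta g(j)}\mathbb E_0L_{\pi,a_j}^{1+\eta}$ over the compact set of priors on $U$. Differentiating toward the point mass at any $u\in U$ gives
$$\sum_je^{-\eta g(j)}\,\mathbb E_0L_{\pi_g,a_j}^{1+\eta}\le\sum_je^{-\eta g(j)}\,\mathbb E_{\sqrt{a_j}u}L_{\pi_g,a_j}^{\eta}. \tag{12}$$

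Let $\bar\pi$ be the average of all the $\pi_g$, and put
$$\ell_u(j)=\eta^{-1}\log\mathbb E_{\sqrt{a_j}u}L_{\bar\pi,a_j}^\eta .$$
By Lemma A.1(i), $\ell_u(j)\le a_j$. So there is a least $g_u\in\mathcal P$ with $g_u\ge\ell_u$. Let $U_g$ be the closure of $\{u:g_u=g\}$. The nonempty sets $U_g$ form our cover. We show that $\pi_g$ matches $U_g$, with
$$A=\frac{1+\eta}{1-2\eta}\ge\kappa(1+\eta),\qquad\Delta=1+\log N+\eta^{-1}\log(m+1).$$

Choose $u$ with $g_u=g$. Since $L_{\pi_g,a}\le NL_{\bar\pi,a}$, the right side of (12) is at most $(m+1)N^\eta$. Hence
$$D^{\pi_g}_\eta(a_j)\le g(j)+\Delta-1 .$$

If $g(j)>1$, let $i\le j$ be the first index with $g(i)=g(j)$. Minimality of $g_u$ forces $\ell_u(i)\ge g(j)/(1+\eta)$ throughout $U_g$. Lemma A.1(i), with $f=L_{\bar\pi,a_i}$, then gives
$$g(j)\le(1+\eta)\Psi_{U_g}(\kappa a_j)+1,$$
which also holds when $g(j)=1$. Rounding $a$ up to the grid, the last two displays prove (10) for $1\le a\le a_m$. For $a\le1$, (10) follows from (5).

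For $a>a_m$, use $f(y)=\eta^{n/2}e^{(1-\eta)|y|^2/2}$, which has $\mathbb E_0f=1$. By Jensen's inequality, for every unit vector $u$,
$$\eta^{-1}\log\mathbb E_{\sqrt au}f^\eta\ge\frac{(1-\eta)a}2-\frac n2\log\frac1\eta\ge\frac{(1-2\eta)a}2 .$$
So $\Psi_{U_g}(\kappa a)\ge(1-2\eta)a/2$, while $D^{\pi_g}_\eta(a)\le(1+\eta)a/2$ by (5). This completes the proof of (10).

*Step 5: part (c).* Cover $V$ in the same way by at most $N'$ classes, and use the larger of the two values of $\Delta$. The assumption on $s$ gives $4/\eta^2+2\Delta+\log(NN')\le\varepsilon s$.

The lower bound is (11), applied to each pair of pieces. For the upper bound, apply (9) to each pair at level $e^{-s}/(NN')$, and reject when any of these tests rejects. □

### Proof of Corollary 4.2

The first claim follows from parts (a) and (b) of Theorem 4.1. For the second, apply part (c) with $\varepsilon\to0$ sufficiently slowly. □

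### Proof of Theorem 4.3

Let $\omega$ be the reciprocal of an integer, at most a sufficiently small absolute multiple of $\varepsilon^2$. Put $\eta=\omega^2$. Constants in $O(\cdot)$ are absolute, and $t$ is assumed large in terms of $\omega$. The *gain* of an estimate is $2\langle\hat\theta,\theta\rangle-|\hat\theta|^2=1-|\hat\theta-\theta|^2$. Estimates may be taken in the unit ball.

We use three standard facts.

- By the minimax theorem, $\rho_\Theta(a)$ is the infimum over priors of the Bayes gain.
- If $m$ is the posterior mean under $\pi$ at strength $a$, then for each fixed $\theta$ [18, 19],
$$2\frac d{da}\mathbb E_{\sqrt a\theta}\log L_{\pi,a}=\mathbb E_{\sqrt a\theta}\big[2\langle m,\theta\rangle-|m|^2\big]. \tag{13}$$
In averaged form, $2\partial_iF_0^\pi$ is the Bayes gain for estimating $\theta_i$. Hence $F_0^\pi$ is convex in each variable.
- *Selection.* Given $M$ estimates and a fresh observation $y=\sqrt a\,\theta+z$, choose the estimate maximizing $2\langle\hat\theta,y\rangle/\sqrt a-|\hat\theta|^2$. The expected loss in gain relative to the best candidate is at most $2\sqrt{2(\log M)/a}$.

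*Step 1: a localized transform.* Let $\mathcal B=[0,t/\omega]^2$ and $P(q)=q_1q_2/2$. For continuous $f$ and $0\le t'\le2t$, define
$$f^\sharp(q)=\max_{x\in\mathcal B}\{q\cdot x/2-f(x)\},\qquad\bar Hf(t')=\max_{q\in[0,1]^2}\{t'P(q)-f^\sharp(q)\}.$$
This transform is 1-Lipschitz in the uniform norm on $\mathcal B$. It has three further properties.

**(T1)** *If $f(x)\le(1+\eta)(x_1+x_2)/2$ on $\mathbb R_+^2$, then $Hf\le\bar Hf+O(\omega t)$.*

Only $q\in[0,1+\eta]^2$ contribute to $Hf$. Restrict the infimum to $\mathcal B$ and divide $q$ by $1+\eta$. The division costs $O(\eta t/\omega)=O(\omega t)$.

**(T2)** *If $f\ge0$ is superadditive on $\mathbb R_+^2$, then $Hf\ge\bar Hf-O(\omega t)$.*

Both transforms are nonnegative. Let $q$ attain $\bar Hf(t')$, and put $h=f^\sharp(q)\in[0,t]$. Each $x\in\mathbb R_+^2$ equals $kx'$ with $x'\in\mathcal B$ and an integer $1\le k\le1+\omega(x_1+x_2)/t$. Hence
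$$f(x)\ge q\cdot x/2-kh\ge\sum_i(q_i-2\omega)x_i/2-h .$$
If both $q_i\ge2\omega$, use $(q_1-2\omega,q_2-2\omega)$ in $Hf$. Otherwise $\bar Hf(t')=O(\omega t)$.

**(T3)** *If $g=g_1\oplus g_2$ and $f-g$ is nondecreasing in each coordinate, then $\bar Hf-\bar Hg$ is nondecreasing.*

Write $\wedge,\vee$ for coordinatewise minimum and maximum. For $q\le q'$ and $x,x'\in\mathcal B$,
$$q'\cdot x'+q\cdot x\le q\cdot(x\wedge x')+q'\cdot(x\vee x'),\qquad f(x')+g(x)\ge f(x\wedge x')+g(x\vee x').$$
Thus $f^\sharp(q')+g^\sharp(q)\le f^\sharp(q)+g^\sharp(q')$, so $g^\sharp-f^\sharp$ is nondecreasing. The function $g^\sharp$ is also a sum of functions of one coordinate. Therefore, for arbitrary $q,q'$ and $t'\le t''$,
$$f^\sharp(q)+g^\sharp(q')\ge f^\sharp(q\vee q')+g^\sharp(q\wedge q'),$$
$$t'P(q)+t''P(q')\le t''P(q\vee q')+t'P(q\wedge q').$$
The second line holds because $P$ is nondecreasing and supermodular. Subtracting gives $\bar Hf(t')+\bar Hg(t'')\le\bar Hf(t'')+\bar Hg(t')$, as required.

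By (T1) and (T2), $H$ and $\bar H$ agree up to $O(\omega t)$ on $\Phi_U\oplus\Phi_V$, for any two classes.

*Step 2: pure priors.* Call a prior $\nu$ on pairs *pure* if $F^\nu_\eta(0,x)\le\Psi_{\operatorname{supp}\nu}(x)+20\omega t$ on $\mathcal B$. We always have $\Psi_{\operatorname{supp}\nu}\le F^\nu_{-\eta}(0,\cdot)$ and $F^\nu_{-\eta}\le F^\nu_0\le F^\nu_\eta$. Apply Theorem 4.4, with (T1) for $F^\nu_\eta(0,\cdot)$ and (T2) for $\Psi_{\operatorname{supp}\nu}$. For pure $\nu$ this yields
$$F^\nu_0(t',0)=\bar H[F_0^\nu(0,\cdot)](t')+O(\omega t),\qquad0\le t'\le2t. \tag{14}$$

We now show that most of any prior $\pi$ on $U\times V$ splits into boundedly many pure parts. Let $L_x$ be its likelihood ratio at $(0,x)$. For a pair $(u,v)$, put $\mu=(\sqrt{x_1}u,\sqrt{x_2}v)$ and
$$k(x)=\mathbb E_\mu\log L_x,\qquad\ell(x)=\eta^{-1}\log\mathbb E_\mu L_x^\eta .$$
By Jensen's inequality and Lemma A.1(i), both lie in $[-3t/\omega,3t/\omega]$ for $x\in\mathcal B$.

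The *type* of $(u,v)$ is the list of these values on the grid of mesh $\omega t$ in $\mathcal B$, rounded down to multiples of $\omega^3t$. There are at most $N=N(\omega)$ types. A *cell* consists of all pairs of one type. It is *heavy* if its mass is at least $\omega/N$. The heavy cells have total mass at least $1-\omega$. We may assume that $\log(N/\omega)\le\omega^3t$.

Let $\nu$ be $\pi$ conditioned on a heavy cell. Its likelihood ratio is at most $(N/\omega)L_x$. At grid points, this bound and Lemma A.1(i) give
$$F^\nu_\eta(0,x)\le\sup_{\text{cell}}\ell(x)+\omega^3t\le\inf_{\text{cell}}\ell(x)+2\omega^3t\le\Psi_{\operatorname{supp}\nu}(\kappa x)+2\omega^3t .$$
Removing $\kappa$ costs at most $12\omega t$, and leaving the grid costs at most $4\omega t$. So $\nu$ is pure.

The same definitions apply to a prior on one class, with the grid $a_j=j\omega t$ in $[0,t/\omega]$. There a heavy cell gives $D^\nu_\eta\le\Psi_{\operatorname{supp}\nu}+10\omega t$ on $[0,t/\omega]$. By (8), so does the invariant prior on a homogeneous class. By Lemma A.1(iv), a product of two such priors is pure.

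*Step 3: part (a).* Put $\Phi=\Phi_U\oplus\Phi_V$, and let $\pi$ be any prior on $U\times V$. A Bayes gain is at least the minimax gain obtained from part of the data. Hence $F_0^\nu(0,\cdot)-\Phi$ is nondecreasing for every prior $\nu$ on $U\times V$. For the conditional prior on a heavy cell, (14) and (T3) give
$$F_0^\nu(t,0)-F_0^\nu(t_-,0)\ge H\Phi(t)-H\Phi(t_-)-O(\omega t). \tag{15}$$

On the other cells the left side is nonnegative, and the right side is at most $t$. Moreover, $F_0^\pi(t',0)$ differs from the average of $F_0^\nu(t',0)$ over cells by the mutual information between the cell and the data. This is at most $\log N$. So (15) also holds for $\pi$.

Divide by $\varepsilon t/2$ and use convexity on both sides. The Bayes gain of $\pi$ at strength $t$ is then at least $(\rho_U\diamond\rho_V)(t_-)-O(\omega/\varepsilon)$. This proves (a).

*Step 4: part (b).* Under the invariant prior on a homogeneous class, the posterior mean has constant risk and is therefore minimax. The product $\nu$ of the two invariant priors thus has $F_0^\nu(0,\cdot)=\Phi$, and it is pure. By (14),
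$$F_0^\nu(t_+,0)-F_0^\nu(t,0)\le H\Phi(t_+)-H\Phi(t)+O(\omega t). \tag{16}$$
By convexity, the Bayes gain of $\nu$ at strength $t$ is at most $(\rho_U\diamond\rho_V)(t_+)+O(\omega/\varepsilon)$. This proves (b).

*Step 5: the covers.* Choose a finite net $U^\circ\subset U$. Make it so fine that, at strengths up to $2t/\omega$, the expected gain of any estimator changes by at most $\omega^2$ between a point of $U$ and a nearest point of $U^\circ$.

For every prior on $U^\circ$, its own heavy cells carry mass at least $1/2$. By the minimax theorem for finite games, there is a random prior $\Pi$ such that each $u\in U^\circ$ lies in a heavy cell of $\Pi$ with probability at least $1/2$. So for each $u\in U^\circ$ there is a type $g_u$ such that $u$ lies in a heavy cell of type $g_u$ with probability at least $1/(2N)$.

Let $U_g$ consist of the points of $U$ having a nearest net point $u$ with $g_u=g$. The nonempty sets $U_g$ are classes and cover $U$, and there are at most $N$ of them.

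For such a type $g$, fix one heavy cell of type $g$ of some prior. Let $\nu_g$ be the conditional prior, and put $f_g=D_0^{\nu_g}$. The difference between $f_g(a)$ and the $\nu_g$-average of $k(a)$ is the Kullback–Leibler divergence of the conditioned mixture from the original one. It lies in $[0,\log(N/\omega)]$. So any point of type $g$, under any prior, has
$$|k(a_j)-f_g(a_j)|\le2\omega^3t\quad\text{for all }j. \tag{17}$$

Given a prior and data of strength $a_j$ with $j\ge1$, reduce the strength to a uniform random value in $[a_{j-1},a_j]$ and take the posterior mean. By (13), (17) and convexity of $f_g$, the expected gain at a point of type $g$ is
$$\frac{2\{k(a_j)-k(a_{j-1})\}}{\omega t}\ge2f_g'(a_{j-1})-8\omega^2 .$$

Do this for $\lceil4N\log(1/\omega)\rceil$ independent draws of $\Pi$. A net point with $g_u=g$ has type $g$ in at least one draw, except with probability at most $\omega^2$. Select among the estimates using additional strength $\omega t$. For large $t$ we obtain $\rho_{U_g}(a_j+\omega t)\ge2f_g'(a_{j-1})-O(\omega^2)$. By monotonicity,
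$$\rho_{U_g}(a)\ge2f_g'(a-3\omega t)-O(\omega^2),\qquad3\omega t\le a\le t/\omega .$$

Define $\tilde f_g(a)=\int_0^a\min(f_g',\rho_{U_g}/2)$. Then $\Phi_{U_g}-\tilde f_g$ is nondecreasing. The last display shows that $|\tilde f_g-f_g|=O(\omega t)$ on $[0,t/\omega]$.

*Step 6: part (c).* Construct $V_{g'}$, $\nu_{g'}$ and $\tilde f_{g'}$ from $V$ in the same way. The prior $\nu=\nu_g\otimes\nu_{g'}$ on $U\times V$ is pure, so (14) gives
$$F_0^\nu(t',0)=\bar H[\tilde f_g\oplus\tilde f_{g'}](t')+O(\omega t).$$
By (T3), inequality (16) holds for $\nu$ with $\Phi=\Phi_{U_g}\oplus\Phi_{V_{g'}}$. As in Step 4,
$$\rho_{U\otimes V}(t)\le(\rho_{U_g}\diamond\rho_{V_{g'}})(t_+)+\varepsilon$$
for every pair $g,g'$. This is the upper bound.

For the lower bound, apply (a) with $\varepsilon/3$ to each pair of pieces, at strength $(1-\varepsilon/3)t$. Use the remaining strength $\varepsilon t/3$ to select among the at most $N^2$ estimates. Once $t$ exceeds a bound depending only on $\varepsilon$, selection loses at most $\varepsilon/3$. Since $(1-\varepsilon/3)^2t\ge t_-$, the proof is complete. □
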